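# Variable density sampling with time-optimal smooth trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many imaging devices collect their measurements along a curve, and the limit distribution of this curve governs the reconstruction quality. Chauffert, Ciuciu, Kahn and Weiss identified this distribution for the shortest path through $N$ random points. They asked whether their theorem, and the Beardwood–Halton–Hammersley theorem behind it, extend to smooth curves. We prove both extensions for the fastest curve with bounded speed and acceleration, and for the shortest curve with bounded curvature. The turning radius $\rho$ may tend to zero at any rate, and this condition cannot be dropped. The Beardwood–Halton–Hammersley constant is replaced by a function of the ratio between $\rho$ and the local spacing of the points. Inverting the resulting law gives time-optimal smooth samplers for every Riemann integrable target density. The classical exponent $(d-1)/d$ remains valid exactly when $\rho N^{1/d}\to0$. When $\rho N^{1/d}\to\infty$, the law is a power law of exponent $(2d-2)/(2d-1)$, up to a factor of at most $(2d-1)/(2d-2)$.

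## 1. Introduction

Compressed sensing recommends measuring a signal at independent random locations, drawn from a well-chosen density. A magnetic resonance imaging (MRI) scanner cannot jump between such locations, since it moves through the Fourier domain along a curve. One is thus led to join the random points, or *cities*, by a short curve, and to ask how the measurements made along it are distributed.

The reference result is due to Chauffert, Ciuciu, Kahn and Weiss [6, Section 4.3]. Draw $N$ cities from a density $p$ on $[0,1]^d$, and follow the solution of the travelling salesman problem (TSP) at constant speed. Almost surely, the distribution of the curve converges to the density proportional to $p^{(d-1)/d}$. The proof relies on the Beardwood–Halton–Hammersley (BHH) theorem [4].

A scanner also has a bounded slew rate, which limits the acceleration. It would have to stop at each corner of the TSP solution, and this changes both the duration and the distribution. The natural curve to study is therefore the fastest one that visits the cities *within the kinematic constraints*. The extension to such curves is left open in [6, Section 6], where the loss of subadditivity is named as the obstacle.

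This paper makes three contributions.

1. We prove a BHH theorem and a limit theorem for the distribution of the fastest constrained curve, whenever the turning radius is small compared with the domain (Theorem 1). No relation between the turning radius and $N$ is needed. The theorem of [6] is the case of a zero radius.
2. When the constraint is strongly active, we determine the optimal duration within a factor $(2d-1)/(2d-2)$, which is $3/2$ in 2D and $5/4$ in 3D (Theorem 2).
3. We show how to draw the cities so as to reach a prescribed density exactly (Corollary 3). We also find the threshold at which the law of [6] fails (Corollary 4), and show that Theorem 1 is false for a fixed radius (Proposition 5).

Section 2 presents the model and earlier work. The results are stated in Section 3, and Section 4 lists what remains open. The proofs are in the appendices.

## Notation

| Notation | Definition |
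|---|---|
| $d\ge2$, $\mathcal H$ | the dimension and the cube $[0,1]^d$ |
| $q$, $\theta$ | $q=2d-1$ and $\theta=1-1/q$ |
| $V$, $A$ | unit balls of two arbitrary norms on $\mathbb R^d$ |
| $\Vert\cdot\Vert$ | the norm with unit ball $V$ |
| $\vert\cdot\vert$, $\#$ | Euclidean norm or Lebesgue measure, and cardinality |
| $\Pi_\lambda$ | a Poisson process of intensity $\lambda$ on $\mathbb R^d$ |
| $c$, $C$ | positive constants depending only on $d,V,A$, unless otherwise stated |

## 2. Variable density samplers under kinematic constraints

### 2.1. Admissible curves

For $\rho>0$, a curve $\gamma:[0,T]\to\mathbb R^d$ is *$\rho$-admissible* if $\dot\gamma$ is Lipschitz and
$$\dot\gamma\in V,\qquad \rho\,\ddot\gamma\in A\quad\text{a.e.}$$
For $\rho=0$, we only require that $\gamma$ be Lipschitz with $\dot\gamma\in V$ a.e. Curves may leave $\mathcal H$.

In physical units, $\rho$ is the turning radius $v_{\max}^2/a_{\max}$ divided by the width of the domain. The $\ell^2$ and $\ell^\infty$ norms give the two usual MRI models [8]. All our results also hold in the *Dubins model*, where $V=A$ is the Euclidean ball and $|\dot\gamma|=1$ is imposed when $\rho>0$.

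For a finite set $F$, let $T_\rho(F)$ be the least duration of a $\rho$-admissible curve that visits $F$. Thus $T_0(F)$ is the length of the TSP solution for the norm $\|\cdot\|$. The *distribution* $P_\gamma$ of a curve is the image under $\gamma$ of the uniform law on $[0,T]$. Following [6], random curves $\gamma_N$ form a *generalized $\pi$-variable density sampler* ($\pi$-VDS) if $P_{\gamma_N}\to\pi$ weakly, almost surely.

### 2.2. A short review of constrained samplers and tours

Admissible samplers can be obtained by projecting a given curve onto the constraints [8], or by projecting the target onto the distributions of admissible curves [7]. These curves are not required to visit an independent sample, and they are not time-optimal tours.

Optimal constrained tours have been studied in robotics, for fixed $\rho$. Savla, Bullo and Frazzoli [13, 14] obtained the order $N^\theta$ for uniform cities in dimensions 2 and 3. Itani [10] and Adler and Karaman [2] treated general dynamics. Adler, Gal and Karaman [1] gave a lower bound proportional to $N^\theta\int p^\theta$. Their matching upper bound concerns driftless systems, which excludes the present ones [1, Remark 2]. All these estimates hold up to multiplicative constants and do not identify the distribution of the tour.

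A BHH constant is also replaced by a scaling function in recent work on covering routes [17], where there is no kinematic constraint.

## 3. Travelling salesman-based VDS with bounded acceleration

### 3.1. Introduction

The following heuristic explains the exponents. Where the cities have intensity $\lambda$, their spacing is $\lambda^{-1/d}$. The acceleration bound should therefore matter only through the ratio $\rho\lambda^{1/d}$.

When this ratio is large, the set reachable in a short time $t$ has length $t$ and width $t^2/\rho$. It contains a city once $\lambda t^q\rho^{1-d}\approx1$. The time spent per unit volume should then be of order $\lambda t=\rho^{(d-1)/q}\lambda^\theta$, rather than $\lambda^{1-1/d}$.

### 3.2. Definitions

The time per unit volume is
$$\Phi_\rho(\lambda)=\lim_{\ell\to\infty}\ell^{-d}\,\mathbb E\,T_\rho(\Pi_\lambda\cap[0,\ell]^d),\qquad\text{and we set}\quad\beta(r)=\Phi_r(1).$$
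Appendix 1 shows that the limit exists, that $\Phi_\rho$ is an increasing homeomorphism of $[0,\infty)$, and that
$$\Phi_\rho(\lambda)=\lambda^{1-1/d}\,\beta(\rho\lambda^{1/d}).\tag{1}$$
The function $\beta$ is continuous and nondecreasing, and $\beta(0)>0$ is the BHH constant of the norm $\|\cdot\|$.

We also need the best rate at which a single curve can collect cities. Given a Euclidean unit vector $w$, write $(t,y)$ for $tw+y$, with $y\in w^\perp$. Let $\mathrm{pr}$ be the orthogonal projection onto $w^\perp$, and let $B=\mathrm{pr}\,A$. Denote by $L_w(t)$ the largest number of points of $\Pi_1$ on the graph of a function $f:[0,t]\to w^\perp$ with $f(0)=f'(0)=0$ and $f''\in B$. Set
$$\kappa_w=\lim_{t\to\infty}\frac{\mathbb EL_w(t)}t,\qquad \kappa=\sup_{|w|=1}\kappa_w\|w\|^{-1/q}.$$
By Lemma 9, the limit exists and $0<\kappa<\infty$.

From now on, $X_N$ consists of $N$ independent cities with density $p_N$ on $\mathcal H$. A sequence of $\rho_N$-admissible curves $\gamma_N$ visiting $X_N$ is *asymptotically optimal* if their durations are $(1+o(1))T_{\rho_N}(X_N)$. We use either of two assumptions.

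- **(H1)** There is a Riemann integrable function $\psi$ such that $|p_N(x)-p_N(y)|\le|\psi(x)-\psi(y)|$ for all $N,x,y$. In particular, $p_N$ may be any fixed bounded and almost everywhere continuous density.
- **(H2)** $p_N=p$ is an arbitrary density, and $\rho_NN^{1/d}$ is bounded.

### 3.3. Main results

**Theorem 1.** *Let $\rho_N\to0$, and assume (H1) or (H2). Define*
$$\tau_N=\int_{\mathcal H}\Phi_{\rho_N}(Np_N(x))\,dx,\qquad \tilde p_N=\frac{\Phi_{\rho_N}(Np_N)}{\tau_N}.$$
*Then, almost surely, $T_{\rho_N}(X_N)/\tau_N\to1$, and*
$$\int f\,dP_{\gamma_N}-\int_{\mathcal H}f\,\tilde p_N\longrightarrow0$$
*for every asymptotically optimal sequence $(\gamma_N)$ and every bounded continuous $f$.*

**Remark.** Taking $\rho_N=0$ under (H2) gives the theorem of [6]. Under (H1), the statement is uniform in the radius. Given $f$ and $\varepsilon$, there are $\rho_0>0$ and $N_0$ such that, for all $\rho\le\rho_0$ and $N\ge N_0$, both errors for optimal curves are below $\varepsilon$ with probability at least $1-\varepsilon$. Otherwise one could extract a sequence contradicting the theorem.

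The next result describes $\beta$ at both ends of its range.

**Theorem 2.** *We have $\beta(0)\le\beta(r)\le\beta(0)+Cr$, and*
$$\frac1\kappa\le\liminf_{r\to\infty}\frac{\beta(r)}{r^{(d-1)/q}}\le\limsup_{r\to\infty}\frac{\beta(r)}{r^{(d-1)/q}}\le\frac{2d-1}{2d-2}\cdot\frac1\kappa .$$

By (1), the same limits are obtained from $\lambda^{-\theta}\Phi_1(\lambda)$ as $\lambda\to\infty$. We prove the theorem in that form.

**Corollary 3.** *Let $\pi$ be a Riemann integrable density on $\mathcal H$, and let $\rho_N\to0$. Draw the cities from*
$$p_N=N^{-1}\Phi_{\rho_N}^{-1}(\tau_N\pi),$$
*where $\tau_N$ is the unique number for which $\int p_N=1$. Then $T_{\rho_N}(X_N)/\tau_N\to1$ almost surely, and every asymptotically optimal sequence is a generalized $\pi$-VDS.*

**Corollary 4.** *Let $p_N=p$, $\rho_N\to0$ and $r_N=\rho_NN^{1/d}$. The following statements concern almost sure weak limits for asymptotically optimal curves.*

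1. *If $r_N\to r<\infty$, then $P_{\gamma_N}$ converges to the density proportional to $p^{1-1/d}\beta(rp^{1/d})$.*
2. *If $r_N\to\infty$ and $p$ is Riemann integrable, every limit point of $P_{\gamma_N}$ has a density $g\,p^\theta$ with $\sup g/\inf g\le q/(q-1)$. Its total variation distance to $p^\theta/\int p^\theta$ is at most $(\sqrt q-\sqrt{q-1})^2$, which is below $0.102$ in 2D and $0.056$ in 3D.*
3. *The limit is proportional to $p^{1-1/d}$ for every step density $p$ if and only if $r_N\to0$.*

For a fixed radius, the optimal curve spends a positive fraction of its time where there are no cities, so the conclusion of Theorem 1 fails.

**Proposition 5.** *Let $\rho_N=\rho>0$ be constant. There are a step density $p$ and an open neighbourhood $U$ of its support such that, almost surely, every asymptotically optimal sequence satisfies $\liminf_NP_{\gamma_N}(U^c)>0$.*

**Remark.** On a given scanner, the condition $\rho_N\to0$ can be met by lowering the speed limit, as slowly as one wishes. The curves of Corollary 3 then respect the hardware constraints, measure the whole independent sample, and reach the target density.

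## 4. Discussion and perspectives

Subadditivity fails for smooth curves only by a term of order $\rho$ at each junction. This is enough to keep a local limit law when $\rho\to0$, although the law is no longer that of [6]. Three questions are not settled here.

**How can $\beta$ be computed?** As for the BHH constant, we have no closed form. Inequality (2) below approximates $\beta$ by finite problems.

**Is the dense regime an exact power law?** We have not proved that $\beta(r)/r^{(d-1)/q}$ converges. If it does, Theorem 1 shows that $g$ is constant in Corollary 4.

**What is the limit for a fixed radius?** Proposition 5 rules out the local law of Theorem 1. We do not know whether $P_{\gamma_N}$ and $N^{-\theta}T_\rho(X_N)$ converge in that case.

## Appendix 1 - construction of $\beta$

We adapt the subadditive method of [4, 15, 16]. The boundary TSP used in [6] is replaced by part (iii) of the next lemma. A *state* is a position together with an allowed velocity.

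**Lemma 6.** *Let $\rho\ge0$.*

*(i) Any state at $x$ can be joined to any state at $y$ in time at most $\|x-y\|+C\rho$. Hence $T_0(F)\le T_\rho(F)\le T_0(F)+C\rho\,\#F$.*

*(ii) Consider $m$ admissible curves of total duration $t$, with endpoints in a cube of side $\ell$. Their ranges are contained in one admissible curve of duration at most $t+C\rho m+C\ell m^{1-1/d}$.*

*(iii) Let $Q$ be a closed cube of side $\ell$, let $0<\eta\le1$, and let $Q^+$ be the concentric open cube of side $(1+\eta)\ell$. Assume that $\rho\le\eta^2\ell$. If an admissible curve visits $F\subset Q$ and spends time $t$ in $Q^+$, then*
$$T_\rho(F)\le(1+C\eta)\,t+C\eta^{-2d}\ell .$$

*Proof.* (i) Braking to rest takes time at most $C\rho$, and so does the reverse manoeuvre. Two rest positions $x',y'$ can be joined along a segment in time at most $\|x'-y'\|+C\rho$.

In the Dubins model, first turn to the final heading, arriving at some $x'$. In a plane containing this heading and $y-x'$, follow a circle of radius $\rho$ until the heading is that of $y-x'$. Go straight by $y-x'$, then complete the turn. The total length is at most $|y-x'|+3\pi\rho$.

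(ii) By Few's bound [9], the $2m$ endpoints lie on a closed polygon of length at most $C\ell m^{1-1/d}$. Double every second edge, and add the $m$ curves as edges. The resulting multigraph is connected and all its degrees are 4, so it has an Euler circuit. Run the curves in the order and direction given by this circuit, joining them by (i). This is allowed because time reversal preserves admissibility.

(iii) Keep the excursions in $Q^+$ that meet $Q$. Each one either is the whole curve or lasts at least $c\eta\ell$. Their number is thus $m\le1+Ct/(\eta\ell)$. Apply (ii), together with $m^{1-1/d}\le\eta^2m+\eta^{-2d}$. ∎

**Proposition 7.** *The limit $\Phi_\rho(\lambda)$ exists and satisfies (1). If $0<\eta\le1$ and $\rho\le\eta^2\ell$, then $M(\ell)=\mathbb ET_\rho(\Pi_\lambda\cap[0,\ell]^d)$ satisfies*
$$\ell^d\Phi_\rho(\lambda)-C\ell\le M(\ell)\le(1+C\eta)\,\ell^d\Phi_\rho(\lambda)+C\eta^{-2d}\ell.\tag{2}$$
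*Moreover, for $s\ge1$,*
$$\Phi_\rho(\lambda+\mu)\le\Phi_\rho(\lambda)+\Phi_\rho(\mu),\qquad\Phi_\rho(s\lambda)\ge s^{1-1/d}\Phi_\rho(\lambda).\tag{3}$$

*Proof.* The function $M$ is finite and nondecreasing. Lemma 6(ii) gives $M(n\ell)\le n^d(M(\ell)+C\rho+C\ell)$. Hence, for every $\ell$,
$$\limsup_{\ell'\to\infty}M(\ell')/\ell'^d\le(M(\ell)+C\rho+C\ell)/\ell^d .$$
This proves that the limit exists, and gives the left side of (2).

Next, cut a cube of side $n(1+\eta)\ell$ into $n^d$ cubes and apply Lemma 6(iii) to each. We get
$$n^dM(\ell)\le(1+C\eta)M(n(1+\eta)\ell)+Cn^d\eta^{-2d}\ell .$$
Letting $n\to\infty$ gives the right side of (2).

Formula (1) follows from $T_{s\rho}(sF)=sT_\rho(F)$. The first part of (3) follows by superposing two Poisson processes and joining the two curves. The second follows from (1), because $T_\rho$, and hence $\beta$, is nondecreasing in the radius. ∎

Lemma 6(i) gives $\beta(0)\le\beta(r)\le\beta(0)+Cr$, which is the first claim of Theorem 2. Also, $\beta(0)>0$ by [4] and the equivalence of norms.

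By (3), the normalized function $\phi(z)=\Phi_\rho(Nz)/\Phi_\rho(N)$ satisfies, for all $\rho$ and $N$,
$$\tfrac12\min(z,1)\le\phi(z)\le z+z^{1-1/d},\qquad|\phi(z)-\phi(z')|\le\phi(|z-z'|).\tag{4}$$
Indeed, $1/\lceil1/z\rceil\le\phi(z)\le z^{1-1/d}$ for $0<z\le1$, and $1\le\phi(z)\le\lceil z\rceil$ for $z\ge1$. The monotonicity and continuity claims of Section 3.2 follow.

## Appendix 2 - proof of the lower bound in Theorem 2

As in [1, 2], we bound the number of cities that any curve can collect. The main step is to do so with the constant $\kappa$.

**Proposition 8.** *Fix a cube $Q$ and $\delta>0$. For large $\lambda$, with probability at least $1-\lambda^{-2}$, every $1$-admissible curve $\gamma:[0,T]\to\mathbb R^d$ visits at most*
$$\lambda^{1/q}\int_0^T\big(\kappa\|\dot\gamma\|^{1/q}+\delta\big)\,dt+C\log^2\lambda$$
*points of $\Pi_\lambda\cap Q$.*

We use the following inequality of Boucheron, Lugosi and Massart [5]. Given finitely many independent variables and a hereditary property, the size $Z$ of the largest subfamily having the property satisfies
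$$\mathbb Ee^{sZ}\le\exp\big((e^s-1)\,\mathbb EZ\big),\qquad s\ge0.\tag{5}$$
Lying on one curve of a fixed family is a hereditary property. Inequality (5) extends to a Poisson process in a bounded region by binomial approximation, using a dummy value for absent points.

By measurable lifting of $f''$, the functions in the definition of $L_w(t)$ are those of the form $f=\mathrm{pr}\,g$, where $g:[0,t]\to\mathbb R^d$, $g(0)=g'(0)=0$ and $g''\in A$. Call the graph of $f$ a *pinned arc* if also $g(t)=g'(t)=0$. Let $L_w^0(t)$ be the largest number of points of $\Pi_1$ on a pinned arc.

The map $(t,y)\mapsto(\alpha t,b\alpha^2y)$ multiplies volumes by $\alpha^qb^{d-1}$. Thus, with $\Pi_\lambda$ and $bA$ in place of $\Pi_1$ and $A$, the two counts are distributed as
$$L_w\big((\lambda b^{d-1})^{1/q}t\big)\quad\text{and}\quad L^0_w\big((\lambda b^{d-1})^{1/q}t\big).\tag{6}$$
The order of magnitude of such counts goes back to Arias-Castro, Donoho, Huo and Tovey [3]. We need the following auxiliary fact.

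**Lemma 9.** *$\mathbb EL_w(t)/t$ and $\mathbb EL_w^0(t)/t$ converge to the same limit $\kappa_w$, and $c\le\kappa_w\le C$.*

*Proof.* **Upper bound.** Suppose that the points $(t_i,y_i)$, with $0<t_1<\dots<t_n\le t$, lie on an allowed graph. Set $t_{-1}=t_0=0$. Second divided differences of $f$ belong to $B/2$. Given the earlier points, $y_i$ therefore lies in a translate of $\frac12(t_i-t_{i-1})(t_i-t_{i-2})B$. The first moment method and the arithmetic–geometric mean inequality give
$$\mathbb P(L_w(t)\ge n)\le\frac{t^n}{n!}|B|^n(t/n)^{2(d-1)n}\le\big(3|B|(t/n)^q\big)^n .$$
Hence $\mathbb EL_w(t)\le C(1+t)$.

**Lower bound.** Move repeatedly to the first reachable Poisson point. By the strong Markov property and shear invariance, the step lengths are independent, with tail $\exp(-2^{1-d}|B|s^q/q)$. Thus $\liminf\mathbb EL_w(t)/t\ge c$.

**Equality of the limits.** Pinned arcs can be concatenated, so $\mathbb EL_w^0$ is superadditive and $\mathbb EL_w^0(t)/t$ has a limit $\kappa_w$. As $L_w^0\le L_w$, it remains to prove that $\limsup\mathbb EL_w(t)/t\le\kappa_w$.

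Cover the possible values of $(g(t),g'(t))$ by $O(t^{3d})$ unit cubes. Let $Z_i$ be the best count among the functions $g$ ending in cube $i$. By (5) with $s=t^{-1/2}$,
$$\mathbb EL_w(t)\le\frac1s\log\sum_i\mathbb Ee^{sZ_i}\le\max_i\mathbb EZ_i+o(t).$$
Fix a maximizing $i$. With a cubic correction, all the functions ending in cube $i$ can be extended to reach one common state $(\xi,\zeta)$ at time $t'=t+C$.

Concatenate the accelerations of four such functions, with signs $(\sigma_1,\dots,\sigma_4)=(+,-,-,+)$ (Prouhet's pattern). The final derivative is $\sum_j\sigma_j\zeta=0$. The final value is $\sum_j\sigma_j(\xi+(4-j)t'\zeta)=0$. So the result is a pinned arc.

The states at the junctions are deterministic. The four pieces can therefore be optimized separately, each in a volume-preserving affine image of $\Pi_1$. This gives $\mathbb EL_w^0(4t')\ge4\,\mathbb EZ_i\ge4\,\mathbb EL_w(t)-o(t)$. ∎

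*Proof of Proposition 8.* We may assume $\delta<1$. Put $\epsilon=\lambda^{-1/q}$ and $K=\log^2\lambda$. For $v\in V$, let $Z(x,v)$ be the largest number of points of $\Pi_\lambda$ on a curve of duration $K\epsilon$ that starts in state $(x,v)$ and satisfies $\ddot\gamma\in A$. No speed limit is imposed on this curve. We claim that, for large $\lambda$ and all $v\in V$,
$$\mathbb EZ(x,v)\le(\kappa\|v\|^{1/q}+\delta/4)K.\tag{7}$$

If $|v|\le K^2\epsilon$, the curve stays in a ball of radius $CK^3\epsilon^2$. This ball contains on average at most $CK^{3d}\epsilon=o(1)$ points, so (7) holds.

Otherwise, fix a small $\eta$ and a finite $\eta$-net of the sphere. Choose $w$ in the net within $\eta$ of $v/|v|$. Since $|\dot\gamma-v|\le C|v|/K$, the curve is the graph of a function $f$ over the direction $w$. Its domain has length at most $(1+C\eta)|v|K\epsilon$, and $|f'|\le C\eta$. Moreover,
$$f''=\frac{\mathrm{pr}\,\ddot\gamma-(\ddot\gamma\cdot w)f'}{(\dot\gamma\cdot w)^2}\in(1+C\eta)|v|^{-2}B .$$
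A shear removes the initial slope. By (6), $\mathbb EZ(x,v)\le\mathbb EL_w((1+C\eta)|v|^{1/q}K)$. On the net, $\mathbb EL_w(t)\le(\kappa\|w\|^{1/q}+\eta)t+C_\eta$. Since $|v|\,\|w\|\le\|v\|+C\eta$, we obtain (7) for $\eta$ small enough.

By (5) and (7), $Z(x,v)\le(\kappa\|v\|^{1/q}+\delta/2)K$ except with probability $e^{-c\delta^2K}$. Take an $\epsilon^3$-net of the states $(x',v')$ with $\operatorname{dist}(x',Q)\le1$ and $v'\in V$. It has $\lambda^{O(1)}$ elements. With probability at least $1-\lambda^{-2}$, the bound therefore holds for every $Z(x'-\epsilon v',v')$.

Cut an admissible curve into blocks of duration $(K-1)\epsilon$, the last one possibly shorter. A block that meets $Q$ starts within $\epsilon^3$ of a state $(x',v')$ of the net. Its initial state can be reached from $(x'-\epsilon v',v')$ in time $\epsilon$, by a cubic curve with acceleration $O(\epsilon)$. So the block contains at most $Z(x'-\epsilon v',v')$ points. The velocity varies by $o(1)$ within a block, and summing over the blocks proves the proposition. ∎

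Now take $Q=[0,\ell]^d$ with $\ell=\eta^{-2}$, and $\rho=1$. Since $\|\dot\gamma\|\le1$, Proposition 8 gives $\liminf\lambda^{-\theta}M(\ell)\ge\ell^d/\kappa$. Using (2) and letting $\eta\to0$, we conclude that $\liminf\lambda^{-\theta}\Phi_1(\lambda)\ge1/\kappa$. ∎

## Appendix 3 - proof of the upper bound in Theorem 2

We remove the cities in many small rounds, in the spirit of Rödl's nibble [12]. Each round uses a new slope, along which the remaining cities are again nearly Poisson.

Fix $w$ and orthonormal coordinates $(y_1,\dots,y_{d-1})$ on $w^\perp$. Let $\iota$ be the first basis vector, and define the shear $\Sigma_s(t,y)=(t,y+st\iota)$. A *track* of slope $s$ is the graph over $\mathbb R$ of
$$t\mapsto z+st\iota+\mathrm{pr}\,g(t),\qquad g''\in A .$$
Its *axis* is the line $y=z+st\iota$, and its *amplitude* is $\sup(|g|+|g'|)$. A family of tracks with a common slope has *density* $\nu$ if the intercepts $z$, counted with multiplicity, form a stationary process of intensity $\nu$.

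**Proposition 10.** *Fix $0<\delta<1/3$. For large $\lambda$, there are finitely many families of tracks with the following properties.*

- *Their slopes are at most $\lambda^{1/(2q)}$, and their amplitudes are $O(\log^2\lambda)$.*
- *Their total density is at most $\nu^*=\dfrac1{(1-3\delta)\theta\kappa_w}+\delta$.*
- *They miss on average $O(\lambda^{-2})$ points of $\Pi_1$ per unit volume.*

Call a stationary process $Y\subset\Pi_1$ of positive intensity *regular* if there is a constant $R$ with the following property. Whenever some sets lie in a common slab $\{t_0\le t\le t_0+a\}$ with $a\ge1$, and their $y_1$-projections are at mutual distance at least $Ra$, the restrictions of $Y$ to these sets are independent.

**Lemma 11.** *Let $Y$ be regular, with intensity $u$. Let $S\subset I\times W$, where $I$ is an interval of length $a\ge1$ and $W\subset w^\perp$ is bounded.*

*(i) As $s\to\infty$, the law of $(\Sigma_s^{-1}Y)\cap S$ tends to that of $\Pi_u\cap S$ in total variation.*

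*(ii) If $s\ge CRa|W|/u$, then $\mathbb E\exp\#(Y\cap\Sigma_sS)\le\exp(4u|S|)$.*

*Proof.* Let $S'$ have volume $\omega\le1$, and put $n=\#(\Pi_1\cap S')$. Then $\mathbb E[e^{2n};n\ge2]\le C\omega^2$. Hence, uniformly in $S''\subset S'$, the probability that $Y\cap S'$ is a single point lying in $S''$ is $u|S''|+O(\omega^2)$. So $Y\cap S'$ is within $C\omega^2$ of $\Pi_u\cap S'$ in total variation. Similarly,
$$\mathbb Ee^{2\#(Y\cap S')}\le1+7u\omega+C\omega^2.\tag{8}$$
Note also that a slice of $\Sigma_sS$ of width $b$ in the coordinate $y_1$ has volume at most $b|W|/s$.

(i) Cut $\Sigma_sS$ into slices of alternating widths $\sqrt s$ and $Ra$. The thin slices have total volume $O(s^{-1/2})$. The restrictions of $Y$ to the thick slices are independent, and the squared volumes of these slices sum to $O(s^{-1/2})$. Adding the errors proves the claim.

(ii) Use slices of width $Ra$. Their volumes $\omega$ are small enough for (8) to be at most $e^{8u\omega}$. The even slices are independent, and so are the odd ones. Conclude by the Cauchy–Schwarz inequality. ∎

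*Proof of Proposition 10.* Fix $K\ge1$ such that $\mathbb EL_w^0(K)\ge(1-\delta)\kappa_wK$.

**Step 1: one round.** Let $Y$ be regular, with intensity $u\le1$. Set
$$a=Ku^{-1/q},\qquad W=a^2B,\qquad S=[0,a)\times W,\qquad\nu=\frac{\delta}{|2W|}=\frac{\delta\,u^\theta}{|2B|K^{q-1}} .$$
Pinned arcs over $[0,a]$ lie in $S$, apart from their last point. By (6) and Lemma 11(i), applied to a truncation of the count, we can fix $s$ so that the best pinned arc contains on average at least $(1-2\delta)\kappa_wK$ points of $\Sigma_s^{-1}Y$.

Independently of everything so far, draw a Poisson process of intercepts $z$ with intensity $\nu$. Give each an independent uniform mark $\xi\in[0,a)$. The cells of the corresponding axis are
$$\Sigma_s\big((\xi+na,z)+S\big),\qquad n\in\mathbb Z.$$
In each cell, select a largest subset of $Y$ lying on the image of a pinned arc, breaking ties lexicographically. The arcs along one axis form a track of bounded amplitude. Let $Y'$ be $Y$ minus the selected points.

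The process $Y'$ is stationary. Its intensity $u'$ is positive, because a given location lies outside all cells with positive probability.

With probability $e^{-\delta}$, an intercept $z$ has no other intercept in $z+2W$. In that case its cells meet no cell of another axis. The cells have intensity $\nu/a$ and are independent of $Y$. Campbell's formula therefore gives
$$u-u'\ge\frac\nu a\,e^{-\delta}(1-2\delta)\kappa_wK\ge(1-3\delta)\,\kappa_w\,\nu\,u^{1/q}.\tag{9}$$

**Step 2: iteration.** Start from $Y_0=\Pi_1$, and set $Y_{i+1}=Y_i'$. We check that each $Y_i$ is regular. The cells of each round have bounded diameter. By induction, there is $r_i$ such that the restriction of $Y_i$ to a set depends only on the points of $\Pi_1$ and the earlier marked axes within distance $r_i$ of that set. The earlier slopes are fixed. So, for $R$ large, no point or axis comes within $r_i$ of two of the sets in the definition of regularity. The restrictions then depend on disjoint parts of independent Poisson processes, as required.

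Since $\nu_i$ is a fixed multiple of $u_i^\theta$, inequality (9) shows that $u_i\to0$ geometrically. It also gives
$$(1-3\delta)\kappa_w\sum_i\nu_i\le\sum_i\frac{u_i-u_{i+1}}{u_i^{1/q}}\le\int_0^1u^{-1/q}\,du=\frac1\theta .$$
Stop after a finite number of rounds, independent of $\lambda$. This leaves a regular process $Y$ whose intensity $u$ is as small as we wish.

**Step 3: the remaining cities.** We use a multiscale sweep modelled on the recursive bead tiling of [13, 14]. Its analysis differs from theirs because the points of $Y$ are dependent.

Take $s=\lambda^{1/(2q)}$, and choose $J$ with $\log\lambda\le2^J<2\log\lambda$. For $0\le j\le J$, consider nested grids of boxes with side $a_j=2^ju^{-1/q}$ along $w$ and sides $c_0a_j^2$ in $w^\perp$. Translate the grids by an independent uniform vector to make them stationary. The *cells of level $j$* are the images of the boxes under $\Sigma_s$. A cell of positive level has $2^q$ children, and a cell of level 0 has volume at most $1/u$.

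Two tracks can visit one prescribed point in each cell of a row. One serves the even cells and the other the odd cells. Each leaves the central axis by disjoint smooth bumps of length $a_j$ and height at most $Cc_0a_j^2$. The second derivatives of these bumps lie in $A$ if the constant $c_0\le1$ is small enough.

Let $m_0=2^q+5$ and $m_j=2^jm_0$. For $j=0,\dots,J$ in turn, visit $m_j$ of the remaining points in each cell of level $j$, or all of them if there are fewer. The tracks used have amplitude $O(\log^2\lambda)$ and total density
$$\sum_j2m_j(c_0a_j^2)^{1-d}\le Cu^\theta .$$
This is at most $\delta$ once $u$ is small enough.

Let $Z$ be the number of points left in a given cell of level $J$, and suppose that $Z>0$. Let $\mathcal T$ be the tree formed by the descendants of this cell, itself included, which still contain points after their own level is processed, and whose ancestors all do too. The leaves of $\mathcal T$ have level 0. Denote their union by $S_{\mathcal T}$. If $\mathcal T$ has $n$ nodes, then
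$$Z=\#(Y\cap S_{\mathcal T})-\sum_{D\in\mathcal T}m_{\mathrm{level}(D)}\le\#(Y\cap S_{\mathcal T})-m_J-(n-1)m_0 .$$

There are at most $2^{2^qn}$ rooted subtrees with $n$ nodes, and each satisfies $|S_{\mathcal T}|\le n/u$. Lemma 11(ii) applies to each of them for large $\lambda$, because $s\gg\log^q\lambda$. Using $Z\le e^Z$ and summing over the trees, we get
$$\mathbb EZ\le\sum_{n\ge1}\exp\big(2^qn+4n-(n-1)m_0-m_J\big)\le Ce^{-m_J}\le C\lambda^{-2}.$$
Cells of level $J$ have volume at least $c$, so the proposition follows. ∎

*Proof of the upper bound.* Set $\sigma=(1-\delta)/\|w\|$ and $b=(1-\delta)/\sigma^2$. In the Dubins model, set $\sigma=b=1$ instead. Let $\alpha=(\lambda b^{d-1})^{-1/q}$.

The map $(t,y)\mapsto(\alpha t,b\alpha^2y)$ sends $\Pi_1$ to $\Pi_\lambda$, and multiplies densities of tracks by $\lambda\alpha$. A track becomes the graph of
$$f(x)=b\alpha^2z+b\alpha sx\,\iota+\mathrm{pr}\,G(x),\qquad G(x)=b\alpha^2g(x/\alpha).$$
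Here $G''\in bA$, while $G$, $G'$ and $f'$ are uniformly $o(1)$ as $\lambda\to\infty$.

Run $\gamma=xw+f(x)$ with $\dot x=\sigma(1+G'(x)\cdot w)$. Then
$$\dot\gamma=\sigma w+o(1),\qquad\ddot\gamma=\sigma\dot x\,(G''\cdot w)(w+f')+\dot x^2\,\mathrm{pr}\,G''=\sigma^2G''+o(1).$$
So $\gamma$ is $1$-admissible for large $\lambda$. In the Dubins model, use arclength instead, and note that the curvature is at most $|f''|\le1$.

Fix a large $\lambda$. Keep the part of each track over which its axis lies in $[-1,\ell+1]^d$. These parts contain all the points of the tracks that lie in $[0,\ell]^d$. By Fubini's theorem, their mean total length along $w$ is at most $\nu^*\lambda\alpha(\ell+2)^d$.

Their mean number is $O(\ell^{d-1})$, so joining them by Lemma 6(ii) costs $o(\ell^d)$ on average. The missed cities have intensity $\mu=O(1/\lambda)$. By the same lemma, they cost at most $C(\mu+\mu^{1-1/d})$ per unit volume. Letting $\ell\to\infty$ and then $\lambda\to\infty$ gives
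$$\limsup_{\lambda\to\infty}\lambda^{-\theta}\Phi_1(\lambda)\le\nu^*\,b^{-(d-1)/q}\sigma^{-1}.$$
As $\delta\to0$, the right side tends to $\|w\|^{1/q}/(\theta\kappa_w)$. Its infimum over $w$ is $1/(\theta\kappa)$, as claimed. ∎

## Appendix 4 - proof of Theorem 1

Write $T=T_{\rho_N}$, $\Lambda_N=\Phi_{\rho_N}(N)$ and $\phi_N(z)=\Phi_{\rho_N}(Nz)/\Lambda_N$. We may assume $\rho_N\le1$. Theorem 2 gives $\beta(r)\ge c\max(1,r^{(d-1)/q})$, and hence
$$\Lambda_N\ge c\max\big(N^{1-1/d},\,\rho_NN^{2/3}\big).\tag{10}$$
The theorem rests on the following local statement.

**Proposition 12.** *For every closed cube $Q\subset\mathcal H$, almost surely,*
$$\frac{T(X_N\cap Q)}{\Lambda_N}-\int_Q\phi_N(p_N)\longrightarrow0 .$$

We use McDiarmid's inequality [11]. If a function $Z$ of $N$ independent variables changes by at most $\Delta$ when one variable changes, then $\mathbb P(|Z-\mathbb EZ|>t)\le2\exp(-2t^2/(N\Delta^2))$.

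*Proof.* **The mean under (H1).** The densities $p_N$ are uniformly bounded. Let $\omega\subset\mathcal H$ be a cube, and let $p^-$ and $p^+$ be the infimum and supremum of $p_N$ on $\omega$.

By randomizing the sample size, we can sandwich $X_N$ between Poisson processes of intensities $(N\pm N^{2/3})p_N$, except with probability $O(e^{-cN^{1/3}})$. The functional $T$ is monotone and is at most $C$ times the number of cities. Since $\rho_N\to0$, inequality (2) eventually applies with any fixed $\eta$. Together with (4), this gives
$$|\omega|\phi_N(p^-)-o(1)\le\mathbb ET(X_N\cap\omega)/\Lambda_N\le|\omega|\phi_N(p^+)+o(1).\tag{11}$$

Cut $Q$ into $h^d$ equal cubes $\omega_i$. Let $\omega_i^-$ be the closed concentric cube obtained by dividing the side by $1+\eta$. For fixed $h$ and $\eta$, Lemma 6 gives
$$\frac1{1+C\eta}\sum_iT(X_N\cap\omega_i^-)-O(1)\le T(X_N\cap Q)\le\sum_iT(X_N\cap\omega_i)+O(1).$$
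By (4) and (H1), the gap between the upper and lower Darboux sums of $\phi_N(p_N)$ tends to zero as $h\to\infty$, uniformly in $N$. Take expectations, use (11), and let $N\to\infty$, $\eta\to0$ and $h\to\infty$ in this order. This proves the statement with $\mathbb ET$ in place of $T$.

**The mean under (H2).** Choose a continuous density $p'$ with $\int|p-p'|\le\delta<1$. Couple the two samples so that the number $D$ of differing cities has mean at most $\delta N$. By Lemma 6(ii), the two durations differ by at most $C(1+\rho_ND+D^{1-1/d})$. By (H2) and (10), the mean of this quantity is $O(1+\delta^{1-1/d}\Lambda_N)$. By (4), the two integrals differ by at most $2\delta^{1-1/d}$. Apply the previous case to $p'$, and let $\delta\to0$.

**Concentration.** Let $\mathcal G\subset\mathcal H$ be a grid with mesh of order $N^{-1/(2d)}$, and set $Z=T((X_N\cap Q)\cup\mathcal G)$. Since $\#\mathcal G\le C\sqrt N$, Lemma 6(ii) and (10) give
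$$0\le Z-T(X_N\cap Q)\le C\big(\rho_N\sqrt N+N^{(d-1)/(2d)}\big)=o(\Lambda_N).$$
A new city can be inserted by a loop that starts and ends in the state in which the curve passes the nearest grid point. So McDiarmid's inequality applies with $\Delta=C(\rho_N+N^{-1/(2d)})$. By (10),
$$\mathbb P(|Z-\mathbb EZ|>\varepsilon\Lambda_N)\le2\exp(-c\varepsilon^2N^{1/3}).$$
The Borel–Cantelli lemma completes the proof. ∎

*Proof of Theorem 1.* By (4) and either assumption, $\tau_N/\Lambda_N=\int\phi_N(p_N)$ is bounded away from $0$ and $\infty$. Proposition 12 with $Q=\mathcal H$ therefore gives $T(X_N)/\tau_N\to1$.

For the distribution, we compare local lower bounds with the total duration, as in [6]. Work on the almost sure event on which Proposition 12 holds for all cubes with rational vertices. Let $\omega_1,\dots,\omega_{h^d}$ be the open cubes of the regular partition of $\mathcal H$. For rational $\eta$, Lemma 6(iii) gives
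$$(1+C\eta)P_{\gamma_N}(\omega_i)\ge\int_{\omega_i^-}\tilde p_N-o(1).$$
The densities $\tilde p_N$ are uniformly integrable by (4). Letting $\eta\to0$, we obtain
$$\liminf_N\Big(P_{\gamma_N}(\omega_i)-\int_{\omega_i}\tilde p_N\Big)\ge0\qquad\text{for every }i.$$
These differences have a nonpositive sum. Hence each tends to zero, and so does the mass of $P_{\gamma_N}$ outside $\bigcup_i\omega_i$. Since $h$ is arbitrary and $f$ is bounded and uniformly continuous on $\mathcal H$, the theorem follows. ∎

## Appendix 5 - proofs of Corollaries 3 and 4 and of Proposition 5

*Proof of Corollary 3.* The map $\tau\mapsto\int\Phi_{\rho_N}^{-1}(\tau\pi)$ is an increasing homeomorphism of $[0,\infty)$, so $\tau_N$ is well defined. By construction $\tilde p_N=\pi$, and it remains to check (H1).

With $\chi=\phi_N^{-1}$, we have $p_N=\chi(c_N\pi)$, where $c_N=\int\phi_N(p_N)\le2$. By (3), $\chi(y)\ge(y/y')^2\chi(y')$ for $y\le y'$. Together with (4), this gives
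$$0\le\chi(y')-\chi(y)\le2\,\frac{\chi(y')}{y'}\,(y'-y)\le2\max(2,y')\,(y'-y).$$
Since $\pi$ is bounded, (H1) holds with $\psi$ a constant multiple of $\pi$. ∎

*Proof of Corollary 4.* Statement 1 follows from Theorem 1, the continuity of $\beta$, and dominated convergence based on (4).

For statement 2, consider the functions $\Phi_{\rho_N}(Np)/(\rho_N^{(d-1)/q}N^\theta)$. By (1) and Theorem 2, they are uniformly bounded, and their pointwise limit points lie between $p^\theta/\kappa$ and $p^\theta/(\theta\kappa)$. Fatou's lemma gives the claimed form of the limit densities. A set of mass $m$ under $p^\theta/\int p^\theta$ then has limit mass at most $m/(m+\theta(1-m))$. The excess over $m$ is at most
$$\frac{1-\sqrt\theta}{1+\sqrt\theta}=(\sqrt q-\sqrt{q-1})^2.$$

In statement 3, sufficiency follows from statement 1. For necessity, pass to a subsequence along which $r_N\to r\in(0,\infty]$. Take a step density equal to $s$ on one cube and to $1$ on another. In any limit point, the ratio of the mean densities on these cubes is $s^{1-1/d}\beta(rs^{1/d})/\beta(r)$ if $r<\infty$, and is at least $\theta s^\theta$ otherwise. Both exceed $s^{1-1/d}$ for large $s$. ∎

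*Proof of Proposition 5.* Here constants may depend on $\rho$, but not on the integer $h$. Cut $\mathcal H$ into $h^d$ equal cubes. Let $E$ be the union of the concentric closed cubes of side $1/(4h)$, and $U$ the union of the concentric open cubes of side $1/(2h)$. Take $p=4^d\mathbf 1_E$.

Outside events of summable probability, $X_N$ can be coupled inside $\Pi_\lambda\cap\mathcal H$, with $\lambda=2\cdot4^dN$. Theorem 2 and (2), with $\eta=1$ and $\ell=1+\rho$, give $\mathbb ET_\rho(X_N)\le CN^\theta$. Apply McDiarmid's inequality with $\Delta=C$. Almost surely, the duration $t_N$ of $\gamma_N$ is then at most $CN^\theta$ for large $N$.

Proposition 8, rescaled by $\rho$, shows that almost surely, for large $N$,
$$N\le CN^{1/q}\int_0^{t_N}\big(|\dot\gamma_N|^{1/q}+\delta\big)\,dt+C\log^2N .$$
Choose $\delta$ and $v_0>0$ small, independently of $h$. The times at which some coordinate of $\dot\gamma_N$ exceeds $v_0$ in absolute value must then have measure at least $cN^\theta$, and hence at least $ct_N$.

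Cut $[0,t_N]$ into intervals of a fixed length $t_0$, so short that the velocity varies by at most $v_0/2$ on each. On a proportion at least $c$ of these intervals, some coordinate is monotone and sweeps a segment of length at least $v_0t_0/2$.

For $h$ large, at least a third of such a segment lies outside the projection of $U$. Since the speed is bounded, the curve spends time at least $cv_0t_0$ outside $U$ during each of these intervals. Thus $\liminf P_{\gamma_N}(U^c)>0$. ∎
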